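# The Exact Size Exponent of Worst-Case $\ell_\infty$-Robust Memorization in High Dimension, With or Without Randomized Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized ensemble runs one randomly chosen member per inference, so it can hold any number of models at the compute cost of one. Particular ensembles have been broken by better attacks, but no attack settles the underlying question: *can the best randomized ensemble be robust with smaller members than the best single network?* We answer it for $\ell_\infty$-robust memorization in high dimension, in the worst case over datasets.

Take $n$ labeled points in $\mathbb R^D$ with polynomially bounded coordinates. Let the attack radius be a fixed fraction $\rho<1$ of half the distance between classes, and let $k$ be the largest odd integer below $1/\rho$. We give a boosting algorithm that builds one deterministic threshold network of size $\tilde O(n^{1+1/k})$ with perfect robust accuracy on these points. Conversely, when $D\ge n^2$, there are two-class datasets on which every ensemble with members of size $o(n^{1+1/k}/\log n)$ has robust accuracy at most $\frac12+o(1)$, however many members it has. The optimal exponent is therefore a staircase, $2,\frac43,\frac65,\dots$, and randomization does not change it.

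When size is counted in bits and $1/\rho$ is not an odd integer, the bounds also match for $D\ge n$ if $\rho>1/7$. For $\rho>1/3$ they match at $\tilde\Theta(n\min\{n,D\})$ for all large $n$ and $D$.

## 1. Introduction

Robustness to adversarial perturbations is expensive. Adversarial training favors large networks (Madry et al., 2018), and smooth interpolation provably needs many parameters (Bubeck & Sellke, 2021).

Randomized ensemble classifiers (RECs) seem to offer a way around this cost (Pinot et al., 2020). The adversary must commit to a perturbation before the member is drawn. It therefore faces the whole ensemble, while the defender pays for one forward pass.

Dbouk & Shanbhag (2022) asked whether the resulting gains at equal FLOPs are real. Their ARC attack showed that the gains reported until then came from weak evaluation, and they called for better and certifiable constructions. Their later training method recovered empirical gains against $\ell_\infty$ attacks (Dbouk & Shanbhag, 2023). Both findings concern specific ensembles, which leaves the following question:

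> *How small can the members of an $\ell_\infty$-robust ensemble be, if we may use as many members as we like and choose them optimally?*

We study this question for robust memorization. A classifier must label $n$ given points in $\mathbb R^D$ correctly under every perturbation whose norm is at most $\rho$ times half the distance between classes. Let $k$ be the odd integer with $\frac1{k+2}\le\rho<\frac1k$. Our contributions are:

- We prove that for $D\ge n^2$, some datasets force an REC to have members with $\tilde\Omega(n^{1+1/k})$ connections before it can beat a coin toss by a constant. The number of members, the weights and the activations are unrestricted (Theorem 4.1).
- We prove the same bound on the number of bits per member, for any architecture, when $1/\rho$ is not an odd integer. If also $\rho>1/7$, we obtain $\Omega(n\min\{n,D\}^{1/k})$ bits for all large $n$ and $D$ (Theorem 4.2).
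- We introduce the **B**oosted **I**mpostor **W**alks (**BIW**) algorithm. For every dataset with polynomially bounded coordinates, in every dimension, it builds a *single deterministic* threshold network of size $\tilde O(n^{1+1/k})$, with a certificate of perfect robust accuracy (Theorem 5.3).

For $D\ge n^2$, the worst-case number of connections is thus as follows, up to polylogarithmic factors.

| $\rho$ | $[\frac13,1)$ | $[\frac15,\frac13)$ | $[\frac17,\frac15)$ | $[\frac1{k+2},\frac1k)$ |
|---|---|---|---|---|
| One network, 100% robust accuracy | $n^2$ | $n^{4/3}$ | $n^{6/5}$ | $n^{1+1/k}$ |
| Any REC, 51% robust accuracy, per member | $n^2$ | $n^{4/3}$ | $n^{6/5}$ | $n^{1+1/k}$ |

In this regime, no training method for RECs can guarantee a polynomial saving in member size from class separation alone. Any such saving must use further structure in the data.

## 2. Background and Related Work

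**Randomization and Robustness**: Pinot et al. (2020) and Meunier et al. (2021) motivate RECs through games between attacker and defender. Dbouk & Shanbhag (2023) bound the risk of an REC in terms of the risks of its members. Gnecco Heredia et al. (2023) show that a binary REC is matched by a suitably thresholded vote. That vote evaluates every member, so it does not decide the comparison at equal cost.

The comparison depends on the norm. In $\ell_2$, a random projection (Johnson & Lindenstrauss, 1984) followed by a nearest neighbor rule gives members of size $\tilde O(n+D)$. A deterministic dense ReLU network can instead need $\Omega(D\min\{n,D\})$ parameters (Kim et al., 2025).

**Robust Memorization**: Yu et al. (2024) construct networks that memorize up to the optimal radius, with size growing at least as $nD$. Egosi et al. (2025) study the width required. Kim et al. (2025) bound the parameter count over the whole range of $\rho$, mainly in $\ell_2$, and a polynomial gap remains at constant $\rho$. These works treat deterministic ReLU networks. Our construction uses sparse threshold networks, and our lower bounds cover ensembles.

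**Nearest Neighbors in High Dimension**: Following Herold et al. (2025), who treat finite $p$, White & Zhang (2026) study $\ell_\infty$ nearest neighbor search when $D\gg n$. This is the closest work to ours. They show that about $n^{1+1/c}$ coordinates preserve distances within a factor $O(c)$, and they derive data structures from this. Trade-offs of this shape go back to Matoušek (1996) and Thorup & Zwick (2005). An unspecified constant in the exponent leaves room for a polynomial gain from randomization, so our question requires the exact exponent. For $D\ge n^2$ we obtain it without assuming the girth conjecture.

**Borrowed Techniques**: Lemma A.2 adapts the direct-sum argument for $\ell_\infty$ distance estimation (Saks & Sun, 2002; Bar-Yossef et al., 2004). BIW uses boosting (Freund & Schapire, 1997) and correlated sampling with exponential clocks (see Li & El Gamal, 2018). Stopping a walk at the first length where it fails to expand is an idea from extremal graph theory (Faudree & Simonovits, 1983; Morris & Saxton, 2016). The new ingredient is Lemma 5.2, which turns such a failure into a small robust classifier for pairs.

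## 3. Preliminaries

### 3.1 Problem Setup

All norms are $\ell_\infty$, and we scale the attack radius to $1$. Fix $\rho\in(0,1)$, and let $k$ be the odd integer with $\frac1{k+2}\le\rho<\frac1k$. Implied constants may depend on $\rho$. A tilde hides powers of $\log(nD)$, and $o(1)$ refers to $\min\{n,D\}\to\infty$.

**Definition 3.1.** An *$(n,D,\rho)$-dataset* consists of at most $n$ points $\mathbf x_i\in[-nD,nD]^D$ with labels $y_i\in[C]$, $C\le n$, such that $\|\mathbf x_i-\mathbf x_j\|\ge2/\rho$ whenever $y_i\ne y_j$.

Any other polynomial bound on the coordinates gives the same upper bounds. For binary datasets we call the labels positive and negative.

An REC is a probability distribution $\boldsymbol\alpha$ over classifiers, called its members. Their number may be infinite. The adversary knows $\boldsymbol\alpha$ but not the member drawn. The accuracy at point $i$ under an optimal attack is

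$$a_i=\inf_{\|\boldsymbol\delta\|\le1}\ \Pr_{f\sim\boldsymbol\alpha}\{f(\mathbf x_i+\boldsymbol\delta)=y_i\}.$$

The *robust accuracy* is the average of the $a_i$. This is the threat model of Dbouk & Shanbhag (2022).

### 3.2 The Cost of a Member

**Wires**: A feed-forward network is a directed acyclic graph of units. Its wires are its edges, and they count the multiply-accumulate operations in one pass. Our lower bound on wires allows arbitrary units and real weights. Our construction uses linear threshold units with $O(\log nD)$-bit weights.

**Bits**: An *$S$-bit architecture* is a family of classifiers $f_{z,r}$, fixed before the dataset is seen. Here $z\in\{0,1\}^S$ holds the parameters, and $r$ is an optional random seed of any length. An REC over this architecture is any distribution of $(z,r)$ under which $r$ has a prescribed law that does not depend on the dataset. Computation and weight sharing are unrestricted.

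## 4. Limitations of Randomized Ensembles

We first show that small members cannot be compensated by having many of them. All proofs are in Appendix A.

### 4.1 Members with Few Wires

We place the data on the vertices of a random bipartite graph of degree about $n^{1/k}$. Between any two vertices, all paths of length at most $k$ can be destroyed by deleting $O(\log n)$ edges. Each oppositely labeled pair can therefore be given a coordinate that separates it, yet varies slowly along all but $O(\log n)$ edges.

For an edge $(u,v)$, the adversary moves the input to the midpoint of $\mathbf x_u$ and $\mathbf x_v$ in every slowly varying coordinate. A member can then tell $u$ from $v$ only if it reads one of the other coordinates.

**Theorem 4.1 (Wires).** *Let $D\ge n^2$. There is a binary $(n,D,\rho)$-dataset on which every REC whose members have at most $S$ wires has robust accuracy at most*

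$$\frac12+O\!\left(\frac{S\log n}{n^{1+1/k}}\right)+o(1).$$

### 4.2 Members with Few Bits

A convolutional network can read every coordinate while holding few parameters. To cover such members, we attach a hidden parameter to each edge. Moving it from one end of its range to the other changes the correct label of some input. A short description cannot track most of these parameters.

**Theorem 4.2 (Bits).** *Suppose $1/\rho$ is not an odd integer. For every $S$-bit architecture there is a binary $(n,D,\rho)$-dataset on which every REC over it has robust accuracy at most*

$$\text{(a)}\quad \frac12+O\!\left(\log n\,\sqrt{\frac{S}{n^{1+1/k}}}\right)+o(1)\qquad\text{if }D\ge n^2;$$

$$\text{(b)}\quad \frac12+O\!\left(\sqrt{\frac{S}{n\min\{n,D\}^{1/k}}}\right)+o(1)\qquad\text{if }\rho>\frac17.$$

## 5. The BIW Algorithm

We now match these bounds with one deterministic network. Until Theorem 5.3, the labels are binary and oppositely labeled points are at distance at least $\Delta$, where $\Delta>2k$ is a constant.

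### 5.1 Weak Pairwise Tests

Suppose the input $\mathbf q$ lies within distance $1$ of $\mathbf x_i$. Call any $j$ with $y_j\ne y_i$ an *impostor* for $i$. It suffices to find a pairwise comparison in which $i$ beats each of its impostors. Storing a separating coordinate for every pair costs $n^2$, so pairs must share their entries.

**Definition 5.1.** A *test* consists of maps $A,B:[n]\to[n]$, a table $\mathcal T\subseteq[n]^2$, and functions $\phi_{ij}(\mathbf q)$. Each $\phi_{ij}$ is $1$-Lipschitz and reads at most one coordinate. The functions are indexed either by the table entry $(A(i),B(j))$ or by $j$ alone. The gate and the score of the test are

$$g(i,j)=\mathbf 1\{(A(i),B(j))\in\mathcal T\},\qquad s(i,j;\mathbf q)=g(i,j)\,\phi_{ij}(\mathbf q).$$

A *margin* for the test is a function $m$ with $s(i,j;\mathbf q)-s(j,i;\mathbf q)\ge m(i,j)$ whenever $\|\mathbf q-\mathbf x_i\|\le1$.

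By the Lipschitz property, one valid margin is

$$m(i,j)=g(i,j)\big(\phi_{ij}(\mathbf x_i)-1\big)-g(j,i)\big(\phi_{ji}(\mathbf x_i)+1\big).\tag{1}$$

**Lemma 5.2 (Weak Tests).** *There is a constant $\kappa>0$, depending only on $k$ and $\Delta$, with the following property. For every distribution $\mu$ on pairs $(i,j)$ with $y_i\ne y_j$, there are at most $k$ tests such that:*

- *their tables have total size $O(n^{1+1/k})$;*
- *each margin is at most $2\Delta$ in absolute value;*
- *the sum of the margins has mean at least $\kappa$ under $\mu$.*

The proof reads $\mu$ as a random walk that steps from a point to an impostor. Put $K=(2n)^{1/k}$. With only $n$ points, the walk cannot spread by a factor $K$ in each of $k$ steps. Let $\lambda$ be the first length at which it fails to do so.

At that length, a set of at most $nK^\lambda$ endpoint pairs carries constant probability. Shorter walks do spread, so a walk of length $t<\lambda$ can be made to end in a shared pool of density $O(K^{-t})$.

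Now extend the pair $(i,j)$ by $t$ steps from $i$ and $\lambda-1-t$ steps from $j$. Only $O(nK^\lambda K^{-t}K^{-(\lambda-1-t)})=O(nK)$ of the frequent endpoint pairs lie in the two pools, and we store a coordinate for each. Summed over $t$, the mean margins telescope to the distance between the endpoints minus $2\lambda$. This is positive for odd $\lambda$, because the endpoints then have opposite labels. One more test handles even $\lambda$.

### 5.2 From Tests to a Network

Boosting makes the total margin of every pair positive after $O(\log n)$ rounds.

**Algorithm 1: The BIW Algorithm**

1. **Input:** a binary dataset with separation $\Delta>2k$.
2. Set $\bar m(i,j)\leftarrow0$ for all pairs with $y_i\ne y_j$, and set $\eta\leftarrow\kappa/(8k^2\Delta^2)$.
3. **While** some such pair has $\bar m(i,j)\le0$:
   - set $\mu(i,j)\propto\exp(-\eta\,\bar m(i,j))$;
   - construct the tests of Lemma 5.2 for $\mu$, and store them;
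   - add their margins to $\bar m$.
4. **Output:** $\Psi(i,j;\mathbf q)=\sum_{\text{stored tests}}\big(s(i,j;\mathbf q)-s(j,i;\mathbf q)\big)$.

The final values $\bar m(i,j)>0$ certify that $i$ beats every impostor throughout its ball. At inference, an elimination tournament finds the label with $O(n\log n)$ evaluations of $\Psi$.

**Theorem 5.3 (Deterministic Construction).** *Every $(n,D,\rho)$-dataset, with any number of classes, is classified with robust accuracy $1$ by a threshold network with*

$$\tilde O\big(\min\{n^{1+1/k},\,nD\}\big)$$

*wires and $O(\log nD)$-bit weights. The network can be found with an expected polynomial number of arithmetic operations.*

Such a network is described by $O(\log nD)$ bits per wire. Theorems 4.1, 4.2 and 5.3 therefore give the following.

**Corollary 5.4 (No Polynomial Gain).** *Fix $\rho$ and $\zeta\in(0,\frac12]$, and let $\min\{n,D\}$ be large. Consider two costs, each in the worst case over $(n,D,\rho)$-datasets: the member size an REC needs for robust accuracy $\frac12+\zeta$, and the size one deterministic classifier needs for robust accuracy $1$. Both are $\tilde\Theta(n\min\{n,D\}^{1/k})$ in each of these cases:*

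1. *size is counted in wires, and $D\ge n^2$;*
2. *size is counted in bits, $1/\rho$ is not an odd integer, and either $D\ge n^2$, or $D\ge n$ and $\rho>1/7$, or $\rho>1/3$.*

### 5.3 Practical Considerations

These results are asymptotic and concern the worst case. They do not exclude gains on a particular dataset, or gains by constant or polylogarithmic factors. The constants in BIW grow as $k$ grows and as $\rho$ approaches $1/k$, and we report no experiments.

Two ranges of the dimension remain open. For $\rho\le1/3$ and $D<n$, our bounds do not match. When $\rho\in(\frac17,\frac15)\cup(\frac15,\frac13)$, they still limit the saving in bits to a factor $\tilde O((n/D)^{1/k})$. For $\rho\le1/7$ and $n\le D<n^2$, they also do not match. There the proof of Theorem 4.2(b) would close the gap, away from the thresholds, given regular bipartite graphs of girth above $2k$ and degree $\Omega(n^{1/k})$. Their existence is a form of Erdős's girth conjecture.

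## 6. Conclusion

We have determined the exponent of worst-case $\ell_\infty$-robust memorization at every fixed radius ratio when $D\ge n^2$, and in lower dimensions for the larger ratios. The exponent changes exactly when $1/\rho$ crosses an odd integer. Below the critical size, an unlimited randomized ensemble does essentially no better than a coin on some dataset. A polylogarithmic factor above it, one certified deterministic network is perfect on all of them. Identifying the properties of natural data that make randomized ensembles useful against $\ell_\infty$ attacks remains open.

## A. Proofs

In Sections A.1–A.4 we put $\Delta=2/\rho$, so that $\Delta/(k+2)\le2$. The data points are indexed by the vertices of a bipartite graph with edge set $E$, and the two sides are the two classes. Edges are written $(u,v)$ with $u$ positive. Unused coordinates are set to zero. If all degrees agree up to a factor $1+o(1)$, then

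$$\frac1{|E|}\sum_{(u,v)\in E}(a_u+a_v)=(2\pm o(1))\cdot(\text{robust accuracy}).\tag{2}$$

### A.1 A Dataset from a Graph with Few Short Paths

**Lemma A.1.** *For large $n$ there is a bipartite graph $G$ with $n_0=\lfloor n/2\rfloor$ vertices on each side and all degrees $(1\pm o(1))n_0^{1/k}$, with the following property. For each positive $i$ and negative $j$, some set $T_{ij}$ of at most $\nu=k\lceil3\log_2n\rceil$ edges meets every path of length at most $k$ from $i$ to $j$.*

*Proof.* Include each edge independently with probability $n_0^{1/k-1}$. The claim on degrees holds with high probability by the Chernoff bound.

Fix $i$ and $j$. The expected number of paths of length $t\le k$ between them is at most $n_0^{t-1}n_0^{t/k-t}\le1$. Edge-disjoint paths appear independently. Hence the expected number of sets of $b$ pairwise edge-disjoint paths of length at most $k$ is at most $k^b/b!\le(ek/b)^b$. For $b=\lceil3\log_2n\rceil$ and large $n$, this is at most $n^{-3}$.

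With high probability, then, no pair has $b$ such paths. Let $T_{ij}$ be the union of a maximal edge-disjoint family of them. ∎

Use one coordinate $c=(i,j)$ for each positive $i$ and negative $j$, and define

$$x_{w,c}=\frac{\Delta}{k+2}\,\min\{k+2,\ \operatorname{dist}_{G-T_c}(i,w)\}.\tag{3}$$

This uses $n_0^2\le D$ coordinates. In $G-T_c$, the distance from $i$ to $j$ exceeds $k$ and is odd or infinite, so it is at least $k+2$. Thus $x_{j,c}-x_{i,c}=\Delta$, and (3) is an $(n,D,\rho)$-dataset.

For an edge $e=(u,v)$, let $\mathbf J_e$ equal $\mathbf x_u-\mathbf x_v$ on the coordinates $c$ with $e\in T_c$, and zero elsewhere. If $e\notin T_c$, then $u$ and $v$ are adjacent in $G-T_c$. Therefore

$$\|\mathbf x_u-\mathbf x_v-\mathbf J_e\|\le\frac{\Delta}{k+2},\qquad\qquad\sum_{e\in E}|J_{e,c}|\le\nu\Delta\quad\text{for every }c.\tag{4}$$

### A.2 Proof of Theorem 4.1

Use the dataset (3). For each edge $e=(u,v)$, put

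$$\mathbf q_e=\tfrac12(\mathbf x_u+\mathbf x_v+\mathbf J_e),\qquad\mathbf q_e'=\tfrac12(\mathbf x_u+\mathbf x_v-\mathbf J_e).$$

By (4), $\|\mathbf q_e-\mathbf x_u\|\le1$ and $\|\mathbf q'_e-\mathbf x_v\|\le1$. Since $y_u\ne y_v$, we get

$$a_u+a_v\le1+\Pr_f\{f(\mathbf q_e)\ne f(\mathbf q'_e)\}.$$

The two inputs differ only in coordinates $c$ with $e\in T_c$. A member with at most $S$ wires depends on at most $S$ coordinates, so $f(\mathbf q_e)\ne f(\mathbf q_e')$ for at most $S\nu$ edges. Summing over the edges gives

$$\sum_{(u,v)\in E}(a_u+a_v)\le|E|+S\nu.$$

Since $|E|=\Theta(n^{1+1/k})$, the theorem follows from (2). ∎

### A.3 An Information Bound

Write $\theta^{e\leftarrow t}$ for the vector $\theta$ with entry $e$ replaced by $t$.

**Lemma A.2.** *Let $G$ be bipartite with at most $n$ vertices, and let $\varepsilon\in(0,1)$. Suppose each $\theta\in\{0,\dots,N\}^E$ defines points $\mathbf x_w(\theta)$ such that:*

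1. *$\|\mathbf x_w(\theta)-\mathbf x_w(\theta')\|\le\varepsilon$ whenever $\|\theta-\theta'\|\le1$;*
2. *$\|\mathbf x_u(\theta^{e\leftarrow0})-\mathbf x_v(\theta^{e\leftarrow N})\|\le2-2\varepsilon$ for every $\theta$ and every edge $e=(u,v)$.*

*Assign to each $\theta$ an REC over a fixed $S$-bit architecture. Then for some $\theta$,*

$$\frac1{|E|}\sum_{(u,v)\in E}(a_u+a_v)\le1+N\sqrt{\frac{2S}{|E|}}+\sqrt{\frac{nN}{|E|}}.$$

*Proof.* Draw $\omega\in\{0,\dots,N-1\}^E$ and $\sigma\in\{0,1\}^E$ uniformly and independently, and put $\theta=\omega+\sigma$. Draw a member $f=(z,r)$ from the REC assigned to $\theta$.

Let $I_e=I(\sigma_e;f\mid\omega)$, in nats. The bits $\sigma_e$ are independent, and $r$ is independent of $(\omega,\sigma)$. Hence

$$\sum_eI_e\le I(\sigma;z,r\mid\omega)=I(\sigma;z\mid r,\omega)\le S.\tag{5}$$

**One edge.** Fix $e=(u,v)$ and the entries $\omega_{-e}$ outside $e$. Let $P_t$ be the law of $f$ when $\theta_e=t$ and $\sigma_{-e}$ is uniform.

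Given also $\omega_e=t$, the information between $\sigma_e$ and $f$ is the average divergence of $P_t$ and $P_{t+1}$ from their mean. By Pinsker's inequality it is at least $\frac12\mathrm{TV}(P_t,P_{t+1})^2$. The triangle inequality and Jensen's inequality give

$$\mathbb E_{\omega_{-e}}\mathrm{TV}(P_0,P_N)\le N\sqrt{2I_e}.$$

Let $\mathbf q$ be the midpoint of $\mathbf x_u(\omega^{e\leftarrow0})$ and $\mathbf x_v(\omega^{e\leftarrow N})$. It depends only on $\omega_{-e}$. By the two hypotheses, and whatever $\sigma_{-e}$ is, $\mathbf q$ lies within $1$ of $\mathbf x_u(\theta)$ when $\theta_e=0$, and within $1$ of $\mathbf x_v(\theta)$ when $\theta_e=N$. Also,

$$P_0\{f(\mathbf q)=y_u\}+P_N\{f(\mathbf q)=y_v\}\le1+\mathrm{TV}(P_0,P_N).$$

Averaging over $\omega_{-e}$ yields

$$\mathbb E[a_u\mid\theta_e=0]+\mathbb E[a_v\mid\theta_e=N]\le1+N\sqrt{2I_e}.\tag{6}$$

**Removing the conditioning.** The entries of $\theta$ are independent, so for each vertex $w$,

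$$\sum_e\operatorname{Var}\big(\mathbb E[a_w\mid\theta_e]\big)\le\operatorname{Var}(a_w)\le\tfrac14.$$

For an endpoint $w$ of $e$, let $\delta_{w,e}$ be its conditional mean in (6) minus $\mathbb Ea_w$. Each conditioning event has probability $1/(2N)$, so $\sum_{e\ni w}\delta_{w,e}^2\le N/2$. There are $2|E|$ pairs $(w,e)$, and Cauchy–Schwarz gives $\sum_{w,e}|\delta_{w,e}|\le\sqrt{|E|nN}$.

Now average (6) over the edges and apply (5) with Jensen's inequality. The claimed bound holds in expectation, and hence for some $\theta$. ∎

### A.4 Proof of Theorem 4.2

Since $1/\rho$ is not an odd integer, $\Delta/(k+2)=2-2\varepsilon$ for a constant $\varepsilon\in(0,1)$. In each part we build a family of datasets satisfying Lemma A.2. We assign to each dataset an REC whose robust accuracy is within $1/n$ of the supremum, and then apply the lemma and (2).

**Part (a).** Translate the whole dataset (3):

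$$\mathbf x_w(\theta)=\mathbf x_w+\sum_{e\in E}\frac{\theta_e}{N}\,\mathbf J_e,\qquad N=\lceil\nu\Delta/\varepsilon\rceil=O(\log n).$$

Translation preserves the separation, and all coordinates are $O(\log n)$. Hypothesis 1 follows from the second bound in (4). Hypothesis 2 follows from the first, because

$$\mathbf x_u(\theta^{e\leftarrow0})-\mathbf x_v(\theta^{e\leftarrow N})=\mathbf x_u-\mathbf x_v-\mathbf J_e.$$

As $|E|=\Theta(n^{1+1/k})$, part (a) follows.

**Part (b).** Here $k\in\{1,3,5\}$. For each prime $p$ there is a $(p+1)$-regular bipartite graph of girth $2k+2$ with $2(1+p+\dots+p^k)$ vertices. For $k=1$ it is the complete bipartite graph, and for $k=3,5$ it is given by Benson (1966). By Bertrand's postulate we may choose it with $n_1$ vertices, where $\Omega(\min\{n,D\})\le n_1\le\min\{n,D\}$.

Crossing an edge $e=(u,v)$ incurs a *toll*. The toll is $1-\theta_e/N$ from $u$ to $v$, and $\theta_e/N$ from $v$ to $u$. If $\operatorname{dist}(i,w)\le k$, the girth ensures a unique path of length at most $k$ from $i$ to $w$. Let $\Pi(i,w)$ be its total toll.

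Put $\operatorname{cap}_i(w)=k+1$ if $y_w=y_i$, and $\operatorname{cap}_i(w)=k+2$ otherwise. Define

$$h_i(w,\theta)=\begin{cases}\min\{\operatorname{cap}_i(w),\ \operatorname{dist}(i,w)+2(k+2)\Pi(i,w)\}&\text{if }\operatorname{dist}(i,w)\le k,\\ \operatorname{cap}_i(w)&\text{otherwise.}\end{cases}$$

Use one coordinate per vertex $i$, with $x_{w,i}(\theta)=\frac{\Delta}{k+2}h_i(w,\theta)\in[0,\Delta]$.

*Separation.* Let $y_i\ne y_j$, and note that $h_i(i,\theta)=h_j(j,\theta)=0$. If $\operatorname{dist}(i,j)>k$, then $h_i(j,\theta)=k+2$. Otherwise $\Pi(i,j)+\Pi(j,i)=\operatorname{dist}(i,j)\ge1$. One of the two tolls is then at least $\frac12$, so $h_i(j,\theta)$ or $h_j(i,\theta)$ equals $k+2$. In both cases the points are at distance $\Delta$.

*Hypothesis 1.* Changing every entry of $\theta$ by at most $1$ changes each coordinate by at most $2k\Delta/N$. Take the constant $N=\lceil2k\Delta/\varepsilon\rceil$.

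*Hypothesis 2.* We show that $h_i(u,\theta^{e\leftarrow0})$ and $h_i(v,\theta^{e\leftarrow N})$ differ by at most $1$. The two caps differ by $1$, and so do the distances from $i$ to $u$ and $v$ when they are finite. There are three cases.

- Both distances are at most $k$. The path to the farther endpoint is the path to the nearer one, which avoids $e$, followed by $e$. The value assigned to $\theta_e$ for the farther endpoint makes this last crossing free. So both arguments of the minimum differ by $1$.
- The distances are $k$ and $k+1$. Since $k$ is odd, the nearer endpoint has a value in $[k,k+2]$, and the farther one has value $k+1$.
- Both distances exceed $k$. The values are the two caps.

Finally, take $\lfloor n/n_1\rfloor$ disjoint copies of this construction, each with its own parameters and all using the same $n_1$ coordinates. Shift copy number $t$ by $2\Delta t$ in every coordinate. Different copies are then at distance at least $\Delta$, and all coordinates are at most $nD$ for large $D$. The union is regular and has $\Theta(n\min\{n,D\}^{1/k})$ edges, so part (b) follows. ∎

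### A.5 Proof of Lemma 5.2

Set

$$\gamma=\Delta-2k,\qquad\beta=\frac{\gamma}{20k\Delta},\qquad\tau=\frac{\beta^k}{2},\qquad\Lambda=\ln\frac1\tau,\qquad K=(2n)^{1/k}.$$

Let $(i,j)\sim\mu$. Write $\pi$ and $\pi'$ for the laws of $i$ and $j$, and $Q(i,\cdot)$ for the law of $j$ given $i$. Where $\pi(i)=0$, let $Q(i,\cdot)$ be any distribution on the opposite class. Each step of the Markov kernel $Q$ changes the label.

**Step 0: Unequal marginals.** Suppose $\mathrm{TV}(\pi,\pi')>\tau$, and choose a set $Y$ with $\pi(Y)-\pi'(Y)>\tau$. Take $A$ to be the identity, $B\equiv1$, $\mathcal T=Y\times\{1\}$ and $\phi\equiv1$. The score is $\mathbf 1_Y(i)$, so $\mathbf 1_Y(i)-\mathbf 1_Y(j)$ is a margin, and its mean exceeds $\tau$. This proves the lemma in that case. From now on assume $\mathrm{TV}(\pi,\pi')\le\tau$.

**Step 1: The critical length.** For $w\sim\pi$ and $b\sim Q^t(w,\cdot)$, define

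$$p_t=\Pr\{Q^t(w,b)>K^{-t}\}.$$

Then $p_0=0$ and $p_k\ge1-nK^{-k}=\frac12$. Let $\lambda\in[k]$ be the least $t$ with $p_t\ge\beta^{k-t}/2$, and write $p=p_\lambda$. By this choice,

$$p_t\le\beta p\quad\text{for all }t<\lambda,\qquad\qquad\tau\le\beta p.\tag{7}$$

Let $R=\{(a,b):Q^\lambda(a,b)>K^{-\lambda}\}$. Each row of $Q^\lambda$ sums to $1$, so $|R|\le nK^\lambda$.

**Step 2: Shared pools.** A *sampler of depth $t<\lambda$* draws an independent standard exponential $\xi_a$ for each data point $a$, and sets

$$A(w)=\arg\min_a\frac{\xi_a}{Q^t(w,a)},\qquad Z_A=\{a:\xi_a\le\Lambda K^{-t}\}.$$

For each $w$, the point $A(w)$ has law $Q^t(w,\cdot)$, and the minimum is itself a standard exponential. At depth $0$, the map $A$ is the identity.

Each point belongs to $Z_A$ with probability at most $\Lambda K^{-t}$. If $Q^t(w,A(w))\le K^{-t}$ and the minimum is at most $\Lambda$, then $A(w)\in Z_A$. By (7),

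$$\Pr_{w\sim\pi}\{A(w)\notin Z_A\}\le p_t+\tau\le2\beta p,\qquad\Pr_{w\sim\pi'}\{A(w)\notin Z_A\}\le3\beta p.\tag{8}$$

**Step 3: The tests.** For data points $a,b$, let $c=c(a,b)$ be a coordinate attaining $\|\mathbf x_a-\mathbf x_b\|$. Define

$$d_{ab}=\min\{\Delta,\|\mathbf x_a-\mathbf x_b\|\},\qquad F_{ab}(\mathbf q)=\max\{0,\ d_{ab}-|q_c-x_{a,c}|\}.$$

The function $F_{ab}$ is $1$-Lipschitz and takes values in $[0,\Delta]$. It satisfies $F_{ab}(\mathbf x_a)=d_{ab}$ and $F_{ab}(\mathbf x_b)=0$.

For $t=0,\dots,\lambda-1$, test number $t$ uses independent samplers $A_t$ of depth $t$ and $B_t$ of depth $\lambda-1-t$. Its table is

$$\mathcal T_t=R\cap(Z_{A_t}\times Z_{B_t}),$$

and the function attached to entry $(a,b)$ is $F_{ab}-2(\lambda-t)+1$. We give it the margin (1). By independence of the two pools,

$$\mathbb E|\mathcal T_t|\le nK^\lambda\cdot\Lambda^2K^{-(\lambda-1)}=\Lambda^2nK.\tag{9}$$

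If $\lambda$ is even, then $\lambda+1\le k$, and we add a *parity test*, also with margin (1). It reuses $A_0$, $B_0$ and $\mathcal T_0$, with the functions

$$\phi_{ij}(\mathbf q)=\min\{\Delta,|q_c-x_{j,c}|\}-1,\qquad c=c(j,B_0(j)).$$

These depend on $j$ alone. In either case there are at most $k$ tests.

**Step 4: Telescoping.** We first compute the mean margins as if every table were all of $R$. Expectations are over $\mu$ and the samplers.

For $0\le t\le\lambda$, draw $w\sim\pi$, and then draw $a\sim Q^t(w,\cdot)$ and $b\sim Q^{\lambda-t}(w,\cdot)$ independently. Define

$$H_t=\mathbb E\Big[\mathbf 1_R(a,b)\,\big(F_{ab}(\mathbf x_w)-2(\lambda-t)\big)\Big].$$

Consider the two terms of (1) for test $t$, and condition on $i$.

- The points $A_t(i)$ and $B_t(j)$ are independent, with laws $Q^t(i,\cdot)$ and $Q^{\lambda-t}(i,\cdot)$. So the first term has mean $H_t$.
- The points $A_t(j)$ and $B_t(i)$ are independent, with laws $Q^{t+1}(i,\cdot)$ and $Q^{\lambda-1-t}(i,\cdot)$. So the subtracted term has mean $H_{t+1}$.

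In $H_\lambda$ we have $b=w$, so $H_\lambda=0$. The mean margins of tests $0,\dots,\lambda-1$ therefore add up to

$$H_0=\mathbb E\big[\mathbf 1_R(i,b)\,(d_{ib}-2\lambda)\big],\qquad b=B_0(j).$$

Note that $\mathbb E\,\mathbf 1_R(i,b)=p$.

If $\lambda$ is odd, then $y_b\ne y_i$ and $d_{ib}=\Delta$. Hence $H_0=p(\Delta-2\lambda)\ge\gamma p$.

If $\lambda$ is even, consider the parity test. Its subtracted term vanishes, since $\phi_{ji}(\mathbf x_i)=-1$. Its first term is $\mathbf 1_R(i,b)(u-2)$, where $u=\min\{\Delta,|x_{i,c}-x_{j,c}|\}$ and $c=c(j,b)$.

Because $\lambda-1$ is odd, $y_b\ne y_j$, and so $|x_{j,c}-x_{b,c}|\ge\Delta$. The triangle inequality gives $u+d_{ib}\ge\Delta$. Adding the parity test to $H_0$, the total mean margin is at least $p(\Delta-2\lambda-2)\ge\gamma p$.

**Step 5: Restricting to the pools.** The total margin consists of at most $2k$ terms, each at most $\Delta$ in absolute value. Replacing $R$ by the actual table changes a term only if one of its two sampled points misses its pool. One of these points is sampled from $i$ and the other from $j$, so by (8) this has probability at most $5\beta p$.

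Let $V$ be the $\mu$-mean of the total margin with the actual tables. Then

$$\mathbb EV\ge\gamma p-10k\Delta\beta p=\frac{\gamma p}2\ge\frac{\gamma\tau}2.$$

Since $V\le2k\Delta$, we have $V\ge\gamma\tau/4$ with probability at least $\chi=\gamma\tau/(8k\Delta)$. By (9) and Markov's inequality, the total table size exceeds $2k\Lambda^2nK/\chi$ with probability at most $\chi/2$.

So with probability at least $\chi/2$, a positive constant, the tests satisfy the lemma with $\kappa=\min\{\tau,\gamma\tau/4\}$. Both the mean margin and the table size can be computed in polynomial time, so we may redraw until this happens. ∎

### A.6 Proof of Theorem 5.3

It suffices to treat binary labels, since each of the $\lceil\log_2C\rceil$ bits of a label defines a binary dataset with the same separation.

**Rounding.** Choose a constant integer $U$ with $2/\rho-1/U\ge2k+1/U$. Replace each coordinate $z$ of the data and of the input by $\lfloor Uz\rfloor/U$. Numbers within $1$ of each other remain within $1$, and the classes remain separated by $\Delta=2k+1/U$.

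Threshold units extract the $O(\log nD)$ bits of a rounded coordinate using $O(\log^2nD)$ wires. We do this only for the coordinates that are used. Threshold units also simulate Boolean gates, so it remains to give a Boolean circuit. Checking membership in each of the $n$ balls directly takes $\tilde O(nD)$ gates. We now prove the other bound.

**Boosting.** Run Algorithm 1 on the rounded data. Let $G=2k\Delta$, so that $\eta=\kappa/(2G^2)$, and let $W=\sum_{y_i\ne y_j}e^{-\eta\bar m(i,j)}$.

The margin added in one round is at most $G$ in absolute value and has mean at least $\kappa$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, each round multiplies $W$ by at most

$$1-\eta\kappa+\eta^2G^2=1-\frac{\kappa^2}{4G^2}.$$

Initially $W\le n^2$, and $W\ge1$ as long as the loop continues. The algorithm therefore stops after $O(\log n)$ rounds, with $O(n^{1+1/k}\log n)$ table entries in total. Its output is antisymmetric in $i$ and $j$, and

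$$\Psi(i,j;\mathbf q)\ge\bar m(i,j)>0\qquad\text{whenever }\|\mathbf q-\mathbf x_i\|\le1\text{ and }y_j\ne y_i.\tag{10}$$

**The tournament.** Start with every data point alive. In each round, suppose the two classes have $u\ge v\ge1$ living points, numbered from $0$. Point number $t$ of the larger class plays point number $t\bmod v$ of the smaller one.

In a match between a positive $i$ and a negative $j$, the loser is $j$ if $\Psi(i,j;\mathbf q)>0$, and $i$ otherwise. Remove every point that loses a match. Once a class is empty, output the other label.

Each point of the smaller class has at least $\lfloor u/v\rfloor\ge u/(2v)$ opponents. So either half of that class is removed, or its undefeated points remove at least $u/4$ points of the larger class. The product $uv$ shrinks by a factor of at least $4/3$ per round, and $O(\log n)$ rounds suffice.

If $\|\mathbf q-\mathbf x_i\|\le1$, then by (10) the point $i$ never loses. The output is therefore $y_i$.

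**The circuit.** First evaluate every stored function on $\mathbf q$. Each reads at most one fixed coordinate and performs $O(1)$ operations on multiples of $1/U$. This takes $\tilde O(n^{1+1/k})$ gates.

We then use a standard batched lookup. Given $m$ key–value records and $m$ requests, all of $O(\log nD)$ bits, a circuit of size $\tilde O(m)$ returns for each request a value stored under its key, or reports that there is none. The circuit sorts records and requests by key with a sorting network of $O(m\log^2m)$ comparators (Batcher, 1968). It copies values along runs of equal keys, and then sorts back.

In each round of the tournament, prefix sums number the living points, and a lookup finds their opponents. There are at most $n$ matches. For each of the $O(\log n)$ tests, $O(1)$ batched lookups retrieve the values of $A$, $B$, the gates and the functions for all matches at once. A final lookup in the list of losers updates the living set.

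Every lookup has $m=O(n^{1+1/k})$, and there are $O(\log n)$ rounds. The whole circuit therefore has $\tilde O(n^{1+1/k})$ gates. By the end of Section A.5, each boosting round takes an expected polynomial number of arithmetic operations, and so does the whole construction. ∎
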